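\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title[The characteristic polynomial of a controlled cycle]{On the characteristic polynomial of a cycle under delayed feedback control}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of a theorem of Dmitrishin, Hagelstein, Khamitova, and Stokolos. Suppose a differentiable function $f:\mathbb{R}\to\mathbb{R}$ has a $T$-cycle with multiplier $\mu$, and let $a_1+\cdots+a_N=1$. The theorem concerns the controlled system
$$x(k+1)=\sum_{j=1}^N a_j f\big(x(k-(j-1)T)\big)$$
and states that the Jacobian of its $T$-step map at the cycle has characteristic polynomial
$$\lambda^{(N-1)T+1}-\mu\,(a_1\lambda^{N-1}+\cdots+a_N)^T .$$
We observe that this polynomial annihilates the Jacobian, and that it is irreducible by Eisenstein's criterion when the parameters are indeterminates. The theorem follows for all values of the parameters, with no determinant to evaluate and no cases to distinguish. The method also recovers Morg\"ul's polynomial for the Pyragas control and the known formula for maps of $\mathbb{R}^m$.
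\end{abstract}

\maketitle

\section{Introduction}

Since the work of Ott, Grebogi, and Yorke \cite{ogy}, a standard way to tame a chaotic system has been to stabilize one of its periodic orbits. Pyragas \cite{pyragas} proposed doing so by comparing the present state with the state one period earlier. For a $T$-cycle $x_1^\ast,\ldots,x_T^\ast$ of a differentiable function $f:\mathbb{R}\to\mathbb{R}$, this leads to the system
$$x(k+1)=f(x(k))+u(k),\qquad u(k)=\kappa\,\big(x(k)-x(k-T)\big).$$
Morg\"ul \cite{morgul} rewrote this system as a map of $\mathbb{R}^{T+1}$ and computed the characteristic polynomial of the Jacobian of its $T$-th iterate at the cycle.

Dmitrishin, Hagelstein, Khamitova, and Stokolos \cite{dhks} studied a nonlinear control with several delays, for which the controlled system is
$$x(k+1)=\sum_{j=1}^N a_j f\big(x(k-(j-1)T)\big),\qquad a_1+\cdots+a_N=1 .$$
Here $N$ and $T$ are arbitrary positive integers. A state of this system consists of
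$$n=(N-1)T+1$$
consecutive values of $x$, and one time step is the map
$$G(x_1,\ldots,x_n)=\Big(x_2,\ldots,x_n,\ \sum_{j=1}^N a_jf(x_{1+(N-j)T})\Big).$$
We read the indices of the cycle modulo $T$, and write $\mu_k=f'(x_k^\ast)$ and $\mu=\mu_1\cdots\mu_T$. The point $(x_1^\ast,\ldots,x_n^\ast)$ is fixed by the $T$-th iterate $F=G^T$, and the Jacobian $J$ of $F$ at this point governs the linear stability of the cycle. The main theorem of \cite{dhks} says that the characteristic polynomial of $J$ is
$$p(\lambda)=\lambda^n-\mu\,q(\lambda)^T,\qquad\text{where}\quad q(\lambda)=\sum_{j=1}^N a_j\lambda^{N-j}.$$

The proof in \cite{dhks} (we refer to the arXiv version) has three stages. The entries of $J$ are written out. The eigenvalue problem is then reduced to a $T$ by $T$ determinant, which is evaluated by induction. Finally, a perturbation argument using resultants and holomorphic functions of two variables deals with repeated roots.

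The shortest later derivation known to us is that of Dmitrishin, Stokolos, Skrynnik, and Franzheva \cite[\S 3.2]{dssf}, which also covers vector systems and more general controls. They split the linearized equation according to the residue of time modulo $T$, substitute exponential solutions, and evaluate a cyclic block determinant. In the present setting this leads to $\lambda^{T-1}p(\lambda)$. Such a substitution locates the nonzero eigenvalues, but it does not by itself give their algebraic multiplicities in $J$. For the equivalence of this method with the Jacobian method they refer to a separate paper of Khamitova \cite{khamitova}.\footnote{Our description of \cite{khamitova} rests on its abstract and on the account in \cite{dssf}.}

The aim of this note is to show that both the determinant and the analysis of multiplicities can be dropped. Using the linearized equation $T$ times in succession gives $p(J)=0$. In general an annihilating polynomial of degree $n$ need not be the characteristic polynomial, but a monic \emph{irreducible} one must be. If the $a_j$ and $\mu_k$ are regarded as indeterminates, then $p$ is an Eisenstein polynomial with respect to $\mu_1$, and this finishes the proof.

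Section 2 contains the details. In Section 3 we apply the same reasoning to Morg\"ul's system and to maps of $\mathbb{R}^m$.

\section{Derivation of the characteristic polynomial}

We first describe how $J$ acts. Since the $a_j$ sum to $1$ and $n\equiv1\pmod T$, the map $G$ sends $(x_k^\ast,\ldots,x_{k+n-1}^\ast)$ to $(x_{k+1}^\ast,\ldots,x_{k+n}^\ast)$. The chain rule therefore gives
\begin{equation}\label{J}
\begin{gathered}
J=C_T\cdots C_1,\\
C_k(v_1,\ldots,v_n)=\Big(v_2,\ldots,v_n,\ \mu_k\sum_{j=1}^Na_jv_{1+(N-j)T}\Big).
\end{gathered}
\end{equation}
This is the matrix whose entries are tabulated in \cite[\S 2]{dhks}; we will not need those entries. From now on we take \eqref{J} as the definition of $J$, and allow $a_1,\ldots,a_N,\mu_1,\ldots,\mu_T$ to be arbitrary elements of a field $K$, with no condition on $a_1+\cdots+a_N$. As before, $\mu_{k+T}=\mu_k$.

Let $V$ be the space of sequences $y=(y_k)_{k\ge1}$ in $K$ that satisfy the linearized equation
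\begin{equation}\label{rec}
y_{k+n}=\mu_k\sum_{j=1}^Na_j\,y_{k+(N-j)T}\qquad(k\ge1).
\end{equation}
The values $y_1,\ldots,y_n$ may be chosen freely and determine $y$, so they serve as coordinates on $V$. By periodicity of the $\mu_k$, the shift
$$(Sy)_k=y_{k+T}$$
maps $V$ into itself. For $y\in V$, the matrix $C_k$ takes $(y_k,\ldots,y_{k+n-1})$ to $(y_{k+1},\ldots,y_{k+n})$, and so $J$ takes $(y_1,\ldots,y_n)$ to $(y_{1+T},\ldots,y_{n+T})$. In other words, \emph{$J$ is the matrix of $S$ on $V$.}

\begin{lem}\label{lem}
For all $N,T\ge1$ and all $a_j,\mu_k\in K$, we have $J^n=\mu\,q(J)^T$, where the exponent $T$ denotes a power. That is, $p(J)=0$.
\end{lem}

\begin{proof}
The operators $A=S^{N-1}$ and $B=q(S)$ on $V$ commute, and \eqref{rec} says that
$$(Ay)_{k+1}=\mu_k\,(By)_k\qquad(y\in V,\ k\ge1).$$
Applying this in turn to the sequences $A^{T-1}y,\ A^{T-2}By,\ \ldots,\ B^{T-1}y$, all of which lie in $V$, we get
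\begin{equation}\label{chain}
\begin{aligned}
(A^Ty)_{k+T}&=\mu_{k+T-1}\,(A^{T-1}By)_{k+T-1}\\
&=\cdots=\mu_{k+T-1}\cdots\mu_k\,(B^Ty)_k .
\end{aligned}
\end{equation}
The first expression is $(SA^Ty)_k=(S^ny)_k$, and the last is $\mu\,(q(S)^Ty)_k$.
\end{proof}

We recall Eisenstein's criterion \cite[\S\S 9.3--9.4]{df}. Let $\pi$ be a prime element of a unique factorization domain $R$. If $\pi$ divides every nonleading coefficient of a nonconstant monic polynomial over $R$, and $\pi^2$ does not divide its constant term, then the polynomial is irreducible over the field of fractions of $R$.

\begin{thm}\label{main}
For all $N,T\ge1$ and all $a_1,\ldots,a_N,\mu_1,\ldots,\mu_T$ in $\mathbb{R}$, or in any other field, the matrix $J$ of \eqref{J} satisfies
$$\det(\lambda I-J)=\lambda^{(N-1)T+1}-\mu_1\cdots\mu_T\,(a_1\lambda^{N-1}+\cdots+a_N)^T .$$
\end{thm}

\begin{proof}
By \eqref{J}, both sides are polynomials in $\lambda$, the $a_j$, and the $\mu_k$ with integer coefficients. It is therefore enough to prove the identity when the $a_j$ and $\mu_k$ are independent indeterminates, since every other instance follows by substitution. So let $K$ be the field of fractions of $R=\mathbb{Z}[a_1,\ldots,a_N,\mu_1,\ldots,\mu_T]$.

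As $q^T$ has degree $n-1$, the polynomial $p$ is monic of degree $n$ and its other coefficients are divisible by $\mu_1$. Its constant term $-\mu_1\cdots\mu_Ta_N^T$ is not divisible by $\mu_1^2$. Thus $p$ is irreducible over $K$. Since $p(J)=0$, it is the minimal polynomial of $J$, and by the Cayley--Hamilton theorem it divides $\det(\lambda I-J)$. Both polynomials are monic of degree $n$, so they are equal.
\end{proof}

After numbers are substituted, $p$ may well be reducible or have repeated roots, as it does when $\mu=0$ and $n>1$. This causes no difficulty, because the substitution is made in a polynomial identity that has already been proved.

\section{Morg\"ul's polynomial and cycles in $\mathbb{R}^m$}

We now use the method to recover two other known formulas. Nothing in this section is needed for Theorem \ref{main}.

First let the gains vary along the cycle. That is, replace \eqref{rec} by $y_{k+n}=\mu_k(q_k(S)y)_k$, where the $q_k=q_{k+T}$ are polynomials of degree at most $N-1$. The operators $q_k(S)$ commute, so \eqref{chain} holds with $q_1(S)\cdots q_T(S)$ in place of $B^T$. Hence $S$ is annihilated by
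$$\lambda^n-\mu_1\cdots\mu_T\,q_1(\lambda)\cdots q_T(\lambda).$$
When the $\mu_k$ and the coefficients of the $q_k$ are indeterminates, this is again an Eisenstein polynomial with respect to $\mu_1$. As in Theorem \ref{main}, it is the characteristic polynomial of $S$ for all values of the parameters. The linearization of the Pyragas control is
$$y_{k+T+1}=\big(f'(x_k^\ast)+\kappa\big)\,y_{k+T}-\kappa\,y_k ,$$
which has the above form with $N=2$ and each $\mu_k$ replaced by $1$. Its characteristic polynomial is therefore
$$\lambda^{T+1}-\prod_{k=1}^T\Big(\big(f'(x_k^\ast)+\kappa\big)\lambda-\kappa\Big).$$
Expanding the product gives the coefficients found by Morg\"ul \cite{morgul}, as quoted in \cite[\S 1]{dhks}.

Next return to constant gains $a_j$, and let $x_1^\ast,\ldots,x_T^\ast$ be a cycle of a differentiable map $f:\mathbb{R}^m\to\mathbb{R}^m$. The Jacobian $J$, now of order $mn$, is still described by \eqref{J} and \eqref{rec}. The $v_i$ and $y_k$ become vectors, and $\mu_k$ is replaced by the matrix $M_k=Df(x_k^\ast)$. Up to a factor $\lambda^{m(T-1)}$, the polynomial below is the case $\gamma=0$ of \cite[formula (18)]{dssf}; see also \cite{khamitova}.

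\begin{thm}\label{vector}
For all $m,N,T\ge1$, all real $a_1,\ldots,a_N$, and all real $m$ by $m$ matrices $M_1,\ldots,M_T$, the characteristic polynomial of this matrix $J$ is
$$P(\lambda)=\det\big(\lambda^nI_m-q(\lambda)^T\,M_T\cdots M_1\big).$$
\end{thm}

\begin{proof}
As before, we may take the $a_j$ and the entries of the $M_k$ to be indeterminates. Let $R$ be the ring of integer polynomials in them and $K$ its field of fractions. Both $P$ and $\det(\lambda I-J)$ are monic of degree $mn$. It suffices to show that they have a common root in an algebraic closure $\overline K$, and that $P$ is irreducible over $K$.

Let $\zeta\in\overline K$ be an eigenvalue of $J$. Working over $\overline K$, choose a solution $y\ne0$ of the linearized equation with $Sy=\zeta y$, and an index $k$ with $y_k\ne0$. The computation \eqref{chain}, with $M_i$ in place of $\mu_i$, gives
$$\zeta^ny_k=q(\zeta)^T\,M_{k+T-1}\cdots M_k\,y_k .$$
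A cyclic permutation of square factors does not change the characteristic polynomial of their product. So $\zeta^n$ is an eigenvalue of $q(\zeta)^TM_T\cdots M_1$, and $P(\zeta)=0$.

If $P$ were reducible over $K$, then by Gauss's lemma it would be a product of two nonconstant monic polynomials in $R[\lambda]$. Substitute $I_m$ for $M_2,\ldots,M_T$, and substitute for $M_1$ the companion matrix of $z^m-t$, where $t$ is a new indeterminate. We would obtain a factorization of
$$\lambda^{mn}-t\,q(\lambda)^{mT}$$
into two nonconstant monic polynomials over $\mathbb{Z}[a_1,\ldots,a_N,t]$. This contradicts Eisenstein's criterion with $\pi=t$.
\end{proof}

\section{Conclusions and Future Directions}

The formula of \cite{dhks} follows from the identity $J^n=\mu\,q(J)^T$ and an inspection of the coefficients of $p$. The argument also accounts for the shape of the formula. Each of the $T$ steps around the cycle exchanges a factor $\lambda^{N-1}$ for a factor $\mu_kq(\lambda)$, and the return to the starting point, one period later, supplies the remaining factor of $\lambda$.

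We used in an essential way that the gains are scalars, so that the operators in \eqref{chain} act on $V$ and commute. This suggests a question that we have not addressed.

\medskip
\noindent\textbf{Problem:} Let $f:\mathbb{R}^m\to\mathbb{R}^m$, and let the gains $a_j$ be $m$ by $m$ matrices that need not commute with the $M_k$. Can the characteristic polynomial of $J$ be identified by an equally short irreducibility argument?

\section{Acknowledgement}

Theorem \ref{main} is due to Dmitrishin, Hagelstein, Khamitova, and Stokolos \cite{dhks}. Viewing $J$ as the shift by one period on a space of solutions is classical Floquet theory. The relation $(Ay)_{k+1}=\mu_k(By)_k$ is an operator form of the equations written for exponential solutions in \cite[\S 3.2]{dssf}, the closest earlier work. Proving an identity with indeterminate coefficients and then substituting is a standard device (see \cite{conrad}), as is recognizing a minimal polynomial by its irreducibility. The contribution of this note is the observation that these devices replace the determinant and multiplicity arguments for $J$.

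\end{document}
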